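# The price of autonomous call admission in cellular networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many calls a cellular network loses when its base stations neither know the traffic nor exchange information. Each cell has $C$ channels, and call durations and dwell times are exponential. Handoffs are generated by the admitted calls and are accepted whenever a channel is free. The long-run dropping probability in each cell must not exceed $p\le 1/4$. Let $\beta$ be the largest handoff load per channel that full neighbours can offer to a cell. We fix $p$, $\beta$ and a bound on the mobility rates, and take $C$ large.

If $(1-p)\beta<1$, an algorithm with one counter per cell meets the constraint under arbitrary new-call traffic. Per cell and per mean call duration, it admits only $O(1)$ fewer calls than any centralized policy that meets the constraint. The loss falls to $O(C^{-1/2})$ if $\beta<1$, the traffic is stationary Poisson with rates $O(C)$, and every cell is either clearly underloaded or clearly overloaded with handoff traffic of order $C$. Both bounds are uniform in the size and topology of the network. Examples show that no autonomous algorithm improves either order in the worst case, and that a loss of order $C$ can be unavoidable when $(1-p)\beta>1$.

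*Keywords:* Adaptive call admission control; Limited fractional guard channel policy; Loss networks with mobility; Decentralized control

## 1. Introduction

A call in a cellular network holds a channel in the cell where its user is located. When the user crosses into another cell, the call requests a channel there. This request is a *handoff*, and the call is *dropped* if the cell is full. Operators therefore refuse some new calls while channels are still free. Their aim is to block as few new calls as possible while keeping the dropping probability below a prescribed level $p$.

The *guard channel* policy reserves a fixed number of channels for handoffs [1]. The *limited fractional guard channel* policy (LFG) allows this number to be fractional. Ramjee, Towsley and Nagarajan proved that LFG is optimal for a single cell with stationary Poisson streams of new and handoff calls [2]. Beigy and Meybodi pointed out that real traffic is unknown and changes with time, and proposed tuning LFG by a learning automaton in each base station [3]. They stress that their algorithm is *autonomous*: it needs no messages between cells. Their analysis and simulations, however, concern one cell with an external, stationary handoff stream.

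In a network, the handoffs offered to a cell are calls that other cells chose to admit, so the local controllers interact. A central controller can also see handoffs coming. This observation has motivated schemes that use the occupancy of neighbouring cells [4], which have been compared with local schemes numerically [5,6]. On the theoretical side, Antunes et al. studied scaling limits of loss networks with moving calls, without optimizing admissions [7]. Asymptotically optimal reservation is well understood when calls do not move [8], and recent work quantifies the remaining loss and the value of lookahead in that setting [9,10]. We know of no earlier result that determines the order of the gap between autonomous and centralized control in a network with handoffs and a dropping constraint.

In this paper, we first give an autonomous algorithm and compare it with every centralized policy that meets the constraint. Then we prove matching lower bounds for all autonomous algorithms. Table 1 summarizes the results. The handoff load $\beta$ is defined in (1). It is less than one whenever mobility is symmetric.

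**Table 1.** Worst-case loss in admitted calls per cell and per mean call duration, for fixed $p\le1/4$, bounded mobility rates and $C\to\infty$.

| Mobility | New-call traffic | Loss of the best autonomous algorithm |
|---|---|---|
| $(1-p)\beta>1$ | unknown, even if stationary | $\Theta(C)$ |
| $(1-p)\beta<1$ | unknown and arbitrary | $\Theta(1)$ |
| $\beta<1$ | stationary Poisson with rates $O(C)$ and no marginal cells (Section 3), known or unknown | $\Theta(C^{-1/2})$ |

If new calls arrive at a rate of order $C$ per cell, the last two rows put the blocking probability within $O(C^{-1})$ and $O(C^{-3/2})$ of the centralized optimum.

The feedback rule itself is of a familiar kind. Thresholds driven by observed drops appear in [11] and, in a form close to ours, in the work of Garcia-Roger et al. [12]. Our counter is a virtual queue [13] that is allowed to become negative. The limiting chain of Section 2 reflects the time-scale separation of Hunt and Kurtz [14], and one lower bound uses the idea behind Burke's theorem [15]. What is new is the comparison with the centralized optimum of the network, together with the lower bounds.

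Section 2 describes the network and some properties of LFG. Section 3 presents the algorithm and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Blocking performance of LFG in a network

The network has $n$ cells with $C$ channels each, and starts empty. A call in cell $i$ ends at rate $1$ and moves to cell $j\ne i$ at rate $q_{ij}$. A handoff is dropped if and only if its target cell is full. Put $\eta_i=\sum_jq_{ij}$, $\nu_i=1+\eta_i$, $\eta=\max_i\eta_i$ and

$$\beta=\max_i\ \frac1{\nu_i}\sum_j q_{ji}. \tag{1}$$

New calls arrive according to any locally finite point process that is independent of the durations and movements of calls. Throughout, $0<p\le1/4$.

A *policy* decides which new calls to admit, and never sees future endings or movements. A *centralized* policy may use the law of the traffic and the past of the whole network. An *autonomous* policy decides in each cell from $C$, $p$, the rates $q_{ij}$, a random seed shared in advance, and the past arrivals, handoff requests and departures of that cell. Requests carry no data beyond their cell of origin, and a cell is not told the fate of calls that leave it.

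We denote a policy by its occupancy process $X=(X_i)$, and add superscripts when several policies are compared. Cell $i$ has $S_i=C-X_i$ free channels and receives handoff requests at rate $H_i=\sum_jq_{ji}X_j\le\beta\nu_iC$. Let $R_i(t)$ and $L_i(t)$ count its requests and drops up to time $t$, and put

$$D_i(t)=L_i(t)-pR_i(t).$$

A policy is *feasible* if $\limsup_{t\to\infty}D_i(t)/t\le0$ almost surely for every $i$. When requests arrive at a positive rate, this says that the long-run dropping probability is at most $p$. Let $N^X(t)$ count the new calls admitted in the whole network. The advantage of $X$ over a policy $A$ is

$$\Gamma(X,A)=\limsup_{t\to\infty}\frac{E N^X(t)-EN^A(t)}{t}.$$

LFG with $g\ge0$ guard channels admits a new call that finds $s$ free channels with probability

$$\alpha_g(s)=\min\{1,(s-g)^+\}.$$

Thus $C-g$ is the real-valued threshold tuned in [3].

We first identify a number of guard channels that protects a cell whatever its neighbours do. For an integer $1\le G<C$, put $\kappa=\beta C/(C-G)$ and

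$$\gamma_{-1}=1,\qquad \gamma_s=\kappa(\gamma_{s-1}-p)^+\quad(s\ge0).$$

We call $G$ *safe* if $\gamma_{G-1}\le p$.

**Property 1.** *If $(1-p)\beta<1$, there are $G$ and $C_0$, depending only on $p$ and $\beta$, such that $G$ is safe for all $C\ge C_0$. If $\sum_jq_{ji}=\eta_i$ for all $i$, then $G=\lceil2(1+\eta)\ln(1/p)\rceil$ is safe for all $C\ge2(1+\eta)G$.*

**Property 2.** *If $G$ is safe, then $(1-p)\beta<1$, every $\gamma_s$ lies in $[0,1]$, $\gamma_s=0$ for $s\ge G$, and*

$$x(\gamma_{s-1}-p)\le(1-s/C)\gamma_s\qquad(0\le x\le\beta,\ s\ge0). \tag{2}$$

The number of free channels in a large overloaded cell behaves like the following chain on $\{0,1,\dots\}$. It moves up at rate $1$, and down from $s\ge1$ at rate $m_s=b+a\alpha_g(s)$. Here $a$ and $b$ are the new-call and handoff loads per channel. If $b>0$ and $r=a+b>1$, its stationary law $\pi$ is determined by $\pi_{s-1}=m_s\pi_s$.

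**Property 3.** *Let $G$ be safe, $0<b\le\beta$ and $(1-p)r>1$. Then $\pi_0=p$ for some $g^*\in(0,G]$. For this $g^*$, the numbers $\omega_s=bp\sum_{k>s}\pi_k/\pi_s$ satisfy*

$$\omega_0=b(1-p),\qquad \omega_s=m_s\omega_{s-1}-bp\quad(s\ge1), \tag{3}$$

*and $bp/r\le\omega_s\le bp(r/b)^G/(r-1)$.*

For $g=g^*$ we write $T_j^*=\sum_{s\ge j}\pi_s$, and $\sigma=\sum_{j\ge1}T_j^*$ for the mean. The three properties are proved in Appendix A.

## 3. An autonomous call admission algorithm

Each base station stores only $D_i$, and runs LFG with

$$g_i=\min\{G,\ D_i^+/C\}.$$

It thus reserves one channel for every $C$ drops in excess of its allowance. We call this algorithm $A$ (Fig. 1).

```
D ← 0
on a HANDOFF REQUEST:
    if a channel is free:  accept it;  D ← D − p
    otherwise:             drop it;    D ← D + 1 − p
on a NEW CALL that finds s free channels:
    g ← min(G, max(D, 0)/C)
    admit it with probability min(1, max(s − g, 0))
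```

**Fig. 1.** The algorithm in one base station.

**Assumption 1.** $G$ is safe.

**Theorem 1.** *Under Assumption 1, the following hold for every new-call arrival process.*

*(i) The algorithm is feasible, and for all $i$ and $t$,*

$$E\max_{v\le t}D_i^A(v)\le G(C+1)+1+7\sqrt{\nu_iCt}.$$

*(ii) For every centralized policy $X$, even one that knows all new-call arrival times in advance, and for all $t$,*

$$EN^X(t)-EN^A(t)\le G(1+\eta)^2nt+(2C+1)n+\sum_iE\max_{v\le t}D_i^X(v).$$

*If $X$ is feasible, then $\Gamma(X,A)\le G(1+\eta)^2n$.*

The proof is given in Appendix B. Under stationary traffic, the algorithm comes within a small fraction of one call per cell.

**Assumption 2.** New calls arrive in independent Poisson streams with constant rates $\lambda_i$, and policies do not see future arrivals. For some $\delta\in(0,1)$ we have $\beta\le1-\delta$, $\eta\le1/\delta$ and $\lambda_i\le C/\delta$ for all $i$.

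Since $\beta<1$, the following equations define a contraction in the maximum norm, and so have a unique solution:

$$u_i=\min\Big\{C,\frac{\lambda_i+h_i}{\nu_i}\Big\},\qquad h_i=\sum_jq_{ji}u_j.$$

The load per channel of cell $i$ is $r_i=(\lambda_i+h_i)/(\nu_iC)$. We call the cell

- *light* if $r_i\le1-\delta$;
- *heavy* if $(1-p)r_i\ge1+\delta$ and $h_i\ge\delta C$;
- *marginal* otherwise.

The algorithm does not use this classification.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $n_0$ cells are marginal. There is a constant $K$, depending only on $p$, $G$ and $\delta$, such that every feasible centralized policy $X$ satisfies*

$$\Gamma(X,A)\le K\Big(\frac n{\sqrt C}+n_0\Big).$$

The proof, in Appendix C, also shows what the interacting base stations learn. In every heavy cell, the admission probability differs from that of LFG with parameter $g^*$ by $O(C^{-1/2})$ on time average (Lemma 4).

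## 4. Limits of autonomous call admission

The next theorem shows that the threshold on $\beta$ and the two orders above are best possible. In parts (a) and (b), a cell may know its own arrival rate but is not told the rates of other cells.

**Theorem 3.** *Fix $p\le1/4$. In each part, the rates $q_{ij}$ and the constant $c>0$ do not depend on $C$, and $C$ is sufficiently large.*

*(a) For every $\beta>1/(1-p)$, there are a network with handoff load $\beta$ and finitely many stationary Poisson traffic patterns with the following property. If an autonomous policy $B$ is feasible under all of them, then under one of them some feasible centralized $X$ has $\Gamma(X,B)\ge cC$.*

*(b) There are a three-cell network with $\beta<1$ and two periodic Poisson traffic patterns for which the same statement holds with $\Gamma(X,B)\ge c$.*

*(c) There is a two-cell network with traffic satisfying Assumption 2, with $\delta$ depending only on $p$ and no marginal cell, in which some feasible centralized $X$ has $\Gamma(X,B)\ge c/\sqrt C$ for every feasible autonomous $B$. This holds even if $B$ knows all arrival rates.*

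None of these centralized policies sees future arrivals. The proof is given in Appendix D.

Each part exploits a different piece of missing information. In (a), a cell cannot tell whether its calls overload a neighbour. In (b), it cannot tell when its calls displace new calls elsewhere. In (c), it cannot see the random fluctuations of a neighbour's occupancy.

## 5. Conclusions

For exponential durations and Markov mobility, we have determined the worst-case order of the loss caused by autonomy in three regimes. When $(1-p)\beta<1$ and $C$ is large, one counter per base station recovers all but a bounded number of calls per cell and per mean call duration, whatever the traffic. Under the conditions of Theorem 2, with no marginal cells, it recovers all but $O(C^{-1/2})$.

The constants have not been optimized, and the lower bounds use networks with one-way movement. We have not treated the boundary $(1-p)\beta=1$, the exact cost of marginal cells, or non-exponential holding times.

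## Appendix A

**Proof (Property 1).** Choose $\kappa_0\in(\beta,1/(1-p))$ and put $c=\min\{p,1-\kappa_0(1-p)\}>0$. If $\kappa\le\kappa_0$ and $p<\gamma_{s-1}\le1$, then $\gamma_s\le\gamma_{s-1}-c$. Once a term is at most $p$, all later terms vanish. Hence $G=\lceil1/c\rceil$ is safe as soon as $C>G$ is so large that $\kappa\le\kappa_0$.

For the second statement, put $x=1/(1+\eta)$. Then $\beta\le1-x$ and $\kappa\le(1-x)/(1-x/2)\le1-x/2$. So $\gamma_{G-1}\le\kappa^G\le p$. □

**Proof (Property 2).** If $\kappa(1-p)\ge1$, then every $\gamma_s\ge1$ by induction, and $G$ is not safe. Hence $\beta(1-p)\le\gamma_0<1$. The recursion is monotone, so the sequence is nonincreasing, and it vanishes from index $G$ on. For $s<G$, the left side of (2) is at most $\beta(\gamma_{s-1}-p)^+=(1-G/C)\gamma_s$. For $s\ge G$, the left side is nonpositive and the right side is zero. □

**Proof (Property 3).** For $g=0$ we have $\pi_0=1-1/r>p$. For $g=G$, multiply the inequality $b(\gamma_{s-1}-p)\le\gamma_s$, which follows from (2), by $\pi_s$ and sum over $s$. Since $b\pi_s=\pi_{s-1}$ for $1\le s\le G$, this gives $b(\pi_0-p)\le0$. Continuity in $g$ yields $g^*$.

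Equation (3) follows from $\pi_0=p$ and $\pi_{s-1}=m_s\pi_s$. The bounds follow from $\omega_s=bp\sum_{k>s}(m_{s+1}\cdots m_k)^{-1}$, because $b\le m_k\le r$ for all $k$ and $m_k=r$ for $k>G$. □

## Appendix B

This appendix proves Theorem 1. We begin with a coupling and one lemma.

Give each pair $(i,k)$, $1\le k\le C$, independent Poisson clocks of rates $1$ and $q_{ij}$, $j\ne i$. When one of them rings and cell $i$ holds at least $k$ calls, its $k$th call ends or moves to $j$, respectively. We run all policies with these clocks and the same new calls. By memorylessness, each has its correct law. Almost surely no clock rings at an arrival time.

Let $Y$ be the policy that admits whenever a channel is free. Every event preserves the coordinatewise inequality $X\le Y$, for any policy $X$. Consequently every ending, handoff request or drop under $X$ also occurs under $Y$. Put $Z=Y-A\ge0$.

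A random term is called *negligible* if its absolute value has expectation $o(t)$. By Doob's inequality, this applies to the running maximum of a compensated jump process with bounded jumps and rates.

If $X$ is feasible, then $\max_{v\le t}D_i^X(v)$ is negligible. Indeed, it is almost surely $o(t)$, and it is bounded by a Poisson count, which gives uniform integrability after division by $t$.

**Lemma 1.** *We have $E\int_0^t\sum_iZ_i\le G(1+\eta)nt$. If $\beta<1$, then for all $i$ and all $v\le t$, the integral $\int_v^tZ_i$ is at most $G(t-v)/(1-\beta)$ plus a negligible term that does not depend on $v$.*

**Proof.** A new call increases $Z_i$ only if $A$ rejects it. In that case $S_i^A\le G$, so $Z_i\le G$ afterwards. Thus new calls never increase $(Z_i-G)^+$.

The clocks increase $(Z_i-G)^+$ at rate at most $\sum_jq_{ji}Z_j$, and decrease it at rate $\nu_iZ_i1\{Z_i>G\}\ge\nu_i(Z_i-G)$. Let $M_i$ be the compensated sum of these clock jumps. Then

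$$\nu_i\int_v^t(Z_i-G)\le\int_v^t\sum_jq_{ji}Z_j+(Z_i(v)-G)^++M_i(t)-M_i(v).$$

For the first claim, put $v=0$, take expectations, sum over $i$ and use $\nu_i-\eta_i=1$. For the second, choose $i$ maximizing $\int_v^tZ_i$ and use (1). □

**Proof of Theorem 1.** (i) Let $\psi(s)=\sum_{k\ge s}\gamma_k\in[0,G]$ and $F=D_i+\psi(S_i)$. When $S_i=s$, a handoff request changes $F$ by $\gamma_{s-1}-p$, and a departure changes it by $-\gamma_s$. The drift due to the clocks is therefore

$$H_i(\gamma_{s-1}-p)-\nu_i(C-s)\gamma_s,$$

which is nonpositive by (2). Let $M$ be the compensated sum of these jumps. They have size at most $1$ and total rate at most $3\nu_iC$. Hence $M(t)/t\to0$ almost surely, and $E\max_{v\le t}|M(v)|\le2\sqrt{3\nu_iCt}$.

While $D_i\ge GC$, new calls are admitted only if $S_i>G$, so they do not change $F$. Each such period starts with $D_i\le GC+1$. Therefore, for all $t$,

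$$D_i(t)\le GC+1+G+2\max_{v\le t}|M(v)|.$$

This proves (i).

(ii) Fix $i$ and $t$. Let $\tau=\sup\{v\le t:D_i^A(v)>0\}$, with $\tau=0$ if the set is empty. Then $D_i^A(\tau)\ge-1$. Let $Q=R_i^Y-R_i^A$ count the requests that occur under $Y$ but not under $A$. Since $R_i^X\le R_i^Y$,

$$L_i^X(\tau)-L_i^A(\tau)\le pQ(\tau)+1+\max_{v\le t}D_i^X(v).$$

On $(\tau,t]$ we have $g_i=0$, so $Z_i$ increases only when $Y$ accepts a request counted by $Q$. A drop under $Y$ that is not a drop under $A$ is of one of two kinds:

- a request counted by $Q$ that $Y$ drops;
- a common request that only $A$ accepts, which decreases $Z_i$.

The number of the second kind is at most $Z_i(\tau)$ plus the number of increases of $Z_i$. So the two kinds together number at most $Q(t)-Q(\tau)+C$ on this interval. Drops under $X$ are drops under $Y$, and hence

$$L_i^X(t)-L_i^A(t)\le R_i^Y(t)-R_i^A(t)+C+1+\max_{v\le t}D_i^X(v). \tag{B.1}$$

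Every admitted call has ended, has been dropped, or is still present. The expected excess of endings under $X$ over those under $A$ is at most $E\int_0^t\sum_jZ_j$. The excess of calls present is at most $Cn$. Finally,

$$\sum_iE\big(R_i^Y(t)-R_i^A(t)\big)=E\int_0^t\sum_j\eta_jZ_j.$$

Adding these contributions and applying (B.1) and Lemma 1 gives (ii). □

## Appendix C

This appendix proves Theorem 2 through four lemmas. Put $\varepsilon=C^{-1/2}$. The letter $K$ denotes constants that depend only on $p$, $G$ and $\delta$. By Theorem 1, we may assume that $C$ exceeds any such constant.

For a bounded process $f$, write

$$\langle f\rangle=\lim_{k\to\infty}\frac1{t_k}E\int_0^{t_k}f.$$

The times $t_k\to\infty$ are chosen so that the upper limit defining $\Gamma$ is attained and the countably many averages used below exist. Hölder's inequality holds for $\langle\cdot\rangle$. The drift of any bounded function of the occupancies has average zero.

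The drop rate of cell $i$ is $d_i=\langle H_i1\{S_i=0\}\rangle$, and feasibility implies $d_i\le p\langle H_i\rangle$. The rate of admitted calls is

$$J=\sum_i\big(\langle X_i\rangle+d_i\big). \tag{C.1}$$

Let $W_i=(H_i-h_i)/(\nu_iC)$.

**Lemma 2.** *Under $A$ and under $Y$, every cell has $\langle W_i^4\rangle\le K\varepsilon^4$. Heavy cells have $\langle S_i\rangle\le K\sqrt C$, and light cells have $\langle1\{S_i\le G\}\rangle\le K/C^2$.*

**Proof.** Let $e_i$ be the occupancy of cell $i$ minus $u_i$. Its drift is

$$(\lambda_i+h_i-\nu_iu_i)+\sum_jq_{ji}e_j-\nu_ie_i-\ell_i.$$

Here $\ell_i\in[0,KC]$ is the rate of rejections and drops, and it vanishes when $S_i>G$.

The first term is nonnegative. It is positive only if $u_i=C$, in which case $e_i\le0$. If $\ell_i>0$, then $e_i\ge-G$, so $-e_i^3\ell_i\le KC$. The process $e_i$ has unit jumps at rate at most $KC$. Averaging the drift of $e_i^4$ therefore gives

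$$\nu_i\langle e_i^4\rangle\le\sum_jq_{ji}\langle|e_i|^3|e_j|\rangle+KC\big(\langle e_i^2\rangle+1\big).$$

Choose $i$ to maximize $x=\langle e_i^4\rangle$. Hölder's inequality gives $(1-\beta)x\le KC(\sqrt x+1)$, so $x\le KC^2$. The claims follow, since $W_i=\sum_jq_{ji}e_j/(\nu_iC)$, heavy cells have $u_i=C$, and light cells have $u_i\le(1-\delta)C$. □

In the next three lemmas we fix a heavy cell and omit its index. Apply Property 3 with $a=\lambda/(\nu C)$ and $b=h/(\nu C)$. The numbers $a$, $b$, $r-1$, $\sigma$, all $\omega_s$, and $T_0^*,\dots,T^*_{G+1}$ lie in $[1/K,K]$. Also, $T^*_{j+1}=T_j^*/r$ for $j\ge g^*$.

For any policy, put $\rho_s=\langle1\{S=s\}\rangle$ and $T_j=\langle1\{S\ge j\}\rangle$. Let $\alpha$ be the conditional probability that a new call arriving now would be admitted. Upward and downward crossings between $s-1$ and $s$ have equal rates, so

$$\Big(1-\frac{s-1}C\Big)\rho_{s-1}=\big\langle(b+W+a\alpha)1\{S=s\}\big\rangle\qquad(s\ge1). \tag{C.2}$$

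Summing over $s>j$ gives

$$T_j-\frac1C\big\langle S\,1\{S\ge j\}\big\rangle=\big\langle(b+W+a\alpha)1\{S>j\}\big\rangle. \tag{C.3}$$

The drift of $D$ is $\nu C(b+W)(1\{S=0\}-p)$. Hence a feasible policy satisfies

$$b(\rho_0-p)\le\big\langle W(p-1\{S=0\})\big\rangle, \tag{C.4}$$

with equality if $d=p\langle H\rangle$.

**Lemma 3.** *Under $A$, a heavy cell has $d=p\langle H\rangle$.*

**Proof.** When $g=0$, the drift of $S$ is at most $\nu C(1-r+r1\{S=0\}+|W|)$. The drift of $D-(b/r)S$ is then at least

$$\nu C\big[b(1-p-1/r)-2|W|\big]\ge\nu C\big[1/K-2|W|\big]. \tag{C.5}$$

Define $\tau$ as in the proof of Theorem 1(ii), so that $D(\tau)\ge-1$ and $g=0$ on $(\tau,t]$. The process $Y$ is a finite Markov chain with one recurrent class. By the ergodic theorem and Lemma 2, $\int_v^t|W^Y|\le K\varepsilon(t-v)$ for all $v\le t$, up to a negligible term that does not depend on $v$. By Lemma 1, the same holds for $W^A$.

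For large $C$, the integral of (C.5) over $(\tau,t]$ is therefore nonnegative up to a negligible term. The martingale part of $D-(b/r)S$ is also negligible, and $S$ is bounded. Hence $ED(t)\ge-o(t)$, which gives $d\ge p\langle H\rangle$. Feasibility gives the reverse inequality. □

**Lemma 4.** *Under $A$, a heavy cell has $\langle|\alpha_g(S)-\alpha_{g^*}(S)|\rangle\le K\varepsilon$ and $\langle S\rangle\le\sigma+K\varepsilon$.*

**Proof.** Put $\Delta=\alpha_{g^*}(S)-\alpha_g(S)$, which vanishes unless $1\le S\le G$. Define

$$U=D-Cg^*-\sum_{0\le k<S}\omega_k.$$

By (3), with the convention $\omega_{-1}=0$, the drift of $U$ is

$$\nu C\big[-a\,\omega_{S-1}\Delta+\xi\big],\qquad\text{where } |\xi|\le K(|W|+S/C).$$

Lemma 2 gives $\langle|\xi|\rangle\le K\varepsilon$.

Define $\Phi\ge0$ by $\Phi(0)=0$ and $\Phi'(x)=\max\{-1,\min\{1,\varepsilon x\}\}$. The jumps of $U$ have size at most $K$ and rate at most $KC$. So the drift of $\Phi(U)$ is at most $\Phi'(U)$ times the drift of $U$, plus $KC\varepsilon$. Since $\Phi\ge0$, the average drift of $\Phi(U)$ is nonnegative. Thus

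$$\big\langle\omega_{S-1}\Phi'(U)\Delta\big\rangle\le K\varepsilon.$$

Suppose that $\Delta\ne0$. Then $\Delta$ has the sign of $D-Cg^*$, and $|U-(D-Cg^*)|\le K_1$ for a constant $K_1$. If $|D-Cg^*|\ge\sqrt C+K_1$, then $\Phi'(U)\Delta=|\Delta|$. Otherwise $|\Delta|\le|g-g^*|\le K\varepsilon$. It follows that $\langle|\Delta|\rangle\le K\varepsilon$.

By Lemma 3 and (C.4), $|\rho_0-p|\le K\varepsilon$. By (C.2), $|\rho_{s-1}-m_s\rho_s|\le K\varepsilon$ for $1\le s\le G$. Hence $|T_j-T_j^*|\le K\varepsilon$ for $j\le G$.

For $j\ge G$, (C.3), Hölder's inequality and Lemma 2 give

$$rT_{j+1}\le T_j+K\varepsilon T_{j+1}^{3/4}.$$

For nonnegative numbers, $x^4\le y^4+cx^3$ implies $x\le y+c$. So $(rT_{j+1})^{1/4}\le T_j^{1/4}+K\varepsilon$. We iterate from $j=G$, using $T_G^*\ge1/K$ and $r\ge1+\delta$. This gives $T_j^{1/4}\le(T_j^*)^{1/4}+K\varepsilon$ uniformly in $j\ge G$. Therefore

$$T_j\le T_j^*+K\varepsilon(T_j^*)^{3/4}+K\varepsilon^4.$$

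Summing over $1\le j\le C$ proves the bound on $\langle S\rangle$. □

The next lemma says that a centralized policy can do appreciably better in a heavy cell only by removing many calls from its neighbours.

**Lemma 5.** *Let $X$ be feasible, let cell $i$ be heavy, and put $\zeta_i=\sum_jq_{ji}\langle Y_j-X_j\rangle/C$. Then $\langle S_i^X\rangle\ge\sigma-K(\varepsilon+\zeta_i)$.*

**Proof.** We may assume that $\langle S\rangle\le\sigma$. Put $\varepsilon'=\varepsilon+\zeta_i$. Since $X\le Y$, Lemma 2 gives $\langle|W|\rangle\le K\varepsilon'$ and $\langle(W^+)^2\rangle\le K\varepsilon^2$.

By (C.4) and (C.2), $\rho_0\le p+K\varepsilon'$ and $b\rho_s\le\rho_{s-1}+K\varepsilon'$. Let $k=\lfloor g^*\rfloor$. We have $\pi_s=pb^{-s}$ for $s\le k$. Hence $T_j\ge T_j^*-K\varepsilon'$ for $j\le k+1$.

For every $j$, (C.3) and the Cauchy–Schwarz inequality give

$$T_j\le rT_{j+1}+K\varepsilon\sqrt{T_{j+1}}+\sigma\varepsilon^2.$$

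So $\sqrt{T_j}\le\sqrt{rT_{j+1}}+K\varepsilon$. Iterating from $j=k+1$ gives $\sqrt{T_j}\ge\sqrt{T_j^*}-K\varepsilon'$ uniformly in $j\ge k+1$. For these $j$, it follows that $T_j\ge T_j^*-K\varepsilon'\sqrt{T_j^*}$. Summing over $j\ge1$ proves the lemma. □

**Proof of Theorem 2.** Let $y_i=\langle X_i-A_i\rangle$, and write $y^+=\sum_i\max\{y_i,0\}$ and $y^-=\sum_i\max\{-y_i,0\}$. By Lemma 1, $\langle Z_i\rangle\le K$ for every $i$. We treat the three kinds of cells in turn.

*Heavy cells.* Lemmas 4 and 5 give $y_i\le K(\varepsilon+\zeta_i)$. Lemma 3 gives $d_i^X-d_i^A\le p\sum_jq_{ji}y_j$.

*Marginal cells.* We have $y_i\le\langle Z_i\rangle\le K$. By (B.1), $d_i^X-d_i^A\le\sum_jq_{ji}\langle Z_j\rangle\le K$.

*Light cells.* Lemma 2 gives $d_i^X\le d_i^Y\le K/C$. It also shows that $A$ rejects or drops calls in this cell at rate at most $K/C$. Balancing the flows into and out of the cell gives $\nu_iy_i\le\sum_jq_{ji}y_j+K/C$.

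Take positive parts in the last inequality and sum over the light cells. Since $\nu_i-\eta_i=1$,

$$\sum_{i\text{ light}}y_i^+\le\eta\sum_{j\text{ not light}}y_j^++Kn/C.$$

Moreover,

$$\sum_i\zeta_i\le\frac\eta C\sum_j\big(\langle Z_j\rangle-y_j\big)\le \frac{K(n+y^-)}C.$$

Together these give $y^+\le K(n\varepsilon+n_0+y^-/C)$. By (C.1),

$$\Gamma(X,A)\le(1+\eta)y^+-y^-+K(n_0+n/C)\le K(n\varepsilon+n_0)-(1-K/C)\,y^-.$$

For large $C$ the last term can be discarded. □

## Appendix D

This appendix proves Theorem 3. We keep the notation of Appendix C, and take averages along one sequence $t_k$ common to all traffic patterns. Constants depend only on $p$, and in part (a) also on $\beta$. The symbol $o(\cdot)$ now refers to $C\to\infty$.

Each centralized policy below yields a finite Markov chain, with constant or periodic rates, that has one recurrent class. Its long-run rates exist almost surely and depend continuously on the admission probabilities. Consequently $\Gamma(X,B)\ge J^X-J^B$.

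**Proof of (a).** Take an integer $k>\beta$. Cells $1,\dots,k$ hand off to cell $0$ at rate $q=\beta/k<1$, and there is no other movement. In pattern $0$, each of the cells $1,\dots,k$ has new-call rate $2(1+q)C$, and cell $0$ has none. In pattern $j\ge1$, only cell $j$ receives new calls, at that same rate.

Cell $0$ accepts handoffs at a long-run rate of at most $C$. Feasibility in pattern $0$ therefore requires $(1-p)q\sum_{j\ge1}\langle B_j\rangle\le C$. So some $j$ has $\langle B_j\rangle\le C/((1-p)\beta)$. By autonomy, cell $j$ behaves in the same way in pattern $j$, where $J^B=(1+q)\langle B_j\rangle$.

Now use $Y$ in pattern $j$. Cell $j$ is an Erlang system with load $2C$, so $\langle Y_j\rangle\ge C-1$. The occupancy of cell $0$ is dominated by a Poisson variable of mean $qC$, so that cell is full with exponentially small probability. Thus $Y$ is feasible for large $C$, and

$$\Gamma(Y,B)\ge C-1-\frac{C}{(1-p)\beta}.\qquad\square$$

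**Proof of (b).** Let $q_{12}=q_{23}=q=p/2$, with no other movement. Cells 1 and 2 always have new-call rate $C^3$. Cell 3 alternates between *on* periods, with rate $C^3$, and *off* periods, with rate $0$. Every period has length $C^2$. The two patterns differ by interchanging on and off.

For any feasible policy $X$ in either pattern, (C.1) gives

$$J\le(1+pq)\big(2C-\langle S_1\rangle-\langle S_2\rangle\big)+\langle X_3\rangle. \tag{D.1}$$

Flow balance over each off period, and the inequality $X_3\le C-1+1\{S_3=0\}$, give

$$\langle X_31_{\rm off}\rangle\le q\Big(\frac C2-\langle S_21_{\rm off}\rangle\Big)+\frac1C,\qquad \langle X_31_{\rm on}\rangle\le\frac{C-1}2+\langle1\{S_3=0\}\rangle. \tag{D.2}$$

Feasibility also gives $\langle1\{S_i=0\}\rangle\le p+\langle S_{i-1}\rangle/C$ for $i=2,3$. In particular, $\langle S_2\rangle\ge1-p-\langle S_1\rangle/C$.

Under an autonomous policy, cells 1 and 2 behave identically in the two patterns. The mean of $\langle S_21_{\rm off}\rangle$ over the patterns is therefore $\langle S_2\rangle/2$. Substituting these bounds in (D.1), the mean of $J$ over the patterns is at most $J_0+2/C$, where

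$$J_0=(1+pq)(2C-1+p)+\frac q2(C-1+p)+\frac{C-1}2+p.$$

We now construct a centralized policy for either pattern. Cell 1 admits whenever it can. Cells 2 and 3 admit when $S\ge2$, and with probability $\theta/C^2$ when $S=1$. The bounded parameter $\theta\ge0$ depends on the cell and on the type of period.

No cell can admit at a long-run rate above $2C$. So a cell spends a fraction at most $2/C^2$ of the time admitting at rate $C^3$. Hence $\langle S_1\rangle$, $\langle(S_2-1)^+\rangle$ and $\langle(S_3-1)^+1_{\rm on}\rangle$ are at most $2/C$.

Consider cell $i\in\{2,3\}$ during periods of a type in which it receives new calls. Balancing the crossings between $S_i=0$ and $S_i=1$ shows that it is full for a fraction

$$\frac{q+\theta}{q+\theta+\nu_i}+o(1)$$

of these periods. At time $v$ into an off period, $X_3$ is dominated by a Poisson variable of mean $qC$ plus the survivors of $C$ initial calls. So cell 3 is then full with probability at most $Ce^{-v}+e^{-cC}$. It therefore drops $O(C\ln C)$ calls per off period on average, which is $o(1)$ per unit time.

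Choose $\theta$ so that cell 2 is full for a fraction $p/2+o(1)$ of the on periods. By continuity, its off-period parameter can be chosen to make its dropping probability exactly $p$. It is then full for a fraction $3p/2+o(1)$ of the off periods. Next choose the parameter of cell 3 to make its dropping probability exactly $p$. It is then full for a fraction $2p+o(1)$ of the on periods.

This policy is feasible, and (D.1) and (D.2) are equalities up to $o(1)$. It has

$$\langle S_2\rangle=1-p+o(1),\qquad\langle S_21_{\rm off}\rangle=\tfrac12(1-3p/2)+o(1),\qquad\langle1\{S_3=0\}\rangle=p+o(1).$$

Thus $J=J_0+pq/4+o(1)$ in both patterns. In one of them, $\Gamma\ge p^2/8-o(1)$. □

**Proof of (c).** Let $q_{12}=p$, with no other movement. Put $b=p/2$, $r=2/(1-p)$ and $a=r-b\ge2$. Take $\lambda_1=(1+p)C/2$ and $\lambda_2=aC$. Then $u_1=C/2$, and for a suitable $\delta$ cell 1 is light and cell 2 is heavy. Also, $G=1$ is safe for $C\ge1/p$. Below, $S=S_2$ and $W=W_2=p(X_1-C/2)/C$ for the policy $X$ under discussion.

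Suppose that the chain of Section 2 admits with probability $\theta$ at $s=1$, and always at $s\ge2$. Then

$$\pi_0=\varphi(\theta):=\frac{(b+a\theta)(r-1)}{(b+a\theta)(r-1)+r},\qquad\sum_s(s-1)^+\pi_s=\frac{1-\varphi(\theta)}{r-1}. \tag{D.3}$$

The function $\varphi$ is strictly increasing, and $\varphi(0)<p<\varphi(1)$. So $\sigma=(1-p)r/(r-1)$.

Put $z=C/2-\langle X_1\rangle\ge0$ and $J_1=(1+p^2)C/2+C$. By (C.1), every feasible policy has

$$J\le J_1-(1+p^2)z-\langle S\rangle, \tag{D.4}$$

with equality if its dropping probability is exactly $p$.

*Step 1: every feasible autonomous policy has $z+\langle S\rangle\ge\sigma-o(\varepsilon)$, uniformly over such policies.*

We may assume that $z+\langle S\rangle\le\sigma$. Lemma 5 gives $\langle S\rangle\ge\sigma-K(\varepsilon+z/C)$, and hence $z\le K\varepsilon$.

Realize cell 1 by marking each offered call with its sojourn time and with whether the sojourn ends in a handoff. Let $\Pi(t)$ count the offered calls, admitted or not, whose sojourn covers $t$. Then $\langle\Pi-X_1\rangle=z$.

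Fix $t\ge\ell:=\ln C$. Let $\Xi$ count the calls in $\Pi(t)$ that arrived after $t-\ell$. This variable is Poisson, with $0\le C/2-E\Xi\le1$ and $E(\Pi(t)-\Xi)\le1$.

Define $\tilde S$ as follows. Run the true system until $t-\ell$. Then run cell 2 under its own rule until $t$, giving it the handoffs of all offered calls, admitted or not. Let $\tilde S$ be its final number of free channels.

The calls counted by $\Xi$ arrive after $t-\ell$ and make no handoff by time $t$. They form a part of the marked Poisson process that this construction never uses. Hence $\tilde S$ is independent of $\Xi$.

Moreover, $\tilde S=S(t)$ unless a rejected call would have handed off during $(t-\ell,t]$. Admission decisions cannot see the mark of the arriving call, so this event has probability at most

$$\chi(t)=p\int_{t-\ell}^tE(\Pi-X_1).$$

For any function $0\le f\le1$, independence and the Cauchy–Schwarz inequality now give

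$$\big|E[(X_1(t)-C/2)f(S(t))]\big|\le2+E\big(\Pi(t)-X_1(t)\big)+\sqrt{C\chi(t)}.$$

Averaging over $t$ and using Jensen's inequality,

$$|\langle Wf(S)\rangle|\le\frac{2+z}C+\sqrt{\frac{\ell z}C}\le K\varepsilon_1,\qquad\text{where }\varepsilon_1=\varepsilon^{3/2}\sqrt{\ln C}.$$

Now (C.4) gives $T_1\ge1-p-K\varepsilon_1$, and (C.3) gives $T_j\le rT_{j+1}+K\varepsilon_1$. Hence $T_j\ge(1-p)r^{1-j}-K\varepsilon_1$ for all $j\ge1$. Summing over $j\le2\ln C$ gives

$$\langle S\rangle\ge\sigma-K\varepsilon_1\ln C=\sigma-o(\varepsilon).$$

*Step 2: some feasible centralized policy has $J\ge J_1-\sigma+c\varepsilon$.*

Cell 1 admits whenever it can. Cell 2 admits when $S\ge2$. When $S=1$, it admits with probability $\theta_-=\min\{\theta,1\}$ if $W\le0$, and with probability $\theta_+=(\theta-1)^+$ if $W>0$. Here $\theta\in[0,2]$.

In equilibrium, $X_1$ is a Poisson variable of mean $C/2$ conditioned to be at most $C$. So $z$ and $\langle W\rangle$ are exponentially small, $\langle W^2\rangle\le K\varepsilon^2$, and $w:=\langle W^+\rangle\ge c\varepsilon$. Since $a\ge2$ and $b+W\ge0$, (C.3) gives $T_{j+1}\le T_j/2$ for $j\ge1$.

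By this tail bound and (C.2), the dropping probability tends to $\varphi(0)<p$ if $C\to\infty$ and $\theta\to0$. It tends to $\varphi(1)>p$ if $C\to\infty$ and $\theta\to2$. We can therefore choose $\theta$ to make it exactly $p$, and this choice stays bounded away from $0$ and $2$. It follows that

$$\Lambda:=\varphi(\theta_-)-\varphi(\theta_+)\ge c.$$

Define two probability distributions by $\mu_\pm(s)=\langle W^\pm1\{S=s\}\rangle/\langle W^\pm\rangle$. The Cauchy–Schwarz inequality gives $\mu_\pm(s)\le K2^{-s/2}$. The jumps of $W^\pm$ have size at most $1/C$ and rate at most $KC$. For each fixed $s\ge1$, averaging the drift of $W^\pm1\{S\ge s\}$ and dividing by $C\langle W^\pm\rangle$ therefore gives

$$\mu_\pm(s-1)=m_s^\pm\mu_\pm(s)+O(\varepsilon),$$

where $m_1^\pm=b+a\theta_\pm$ and $m_s^\pm=r$ for $s\ge2$. So $\mu_\pm$ satisfies both formulas in (D.3) with $\theta=\theta_\pm$, up to $o(1)$. Thus

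$$\langle W1\{S=0\}\rangle=-w\Lambda+o(\varepsilon),\qquad\langle W(S-1)^+\rangle=\frac{w\Lambda}{r-1}+o(\varepsilon).$$

Equality in (C.4) now gives $\rho_0=p+w\Lambda/b+o(\varepsilon)$. Summing (C.3) over $j\ge1$ gives

$$(r-1)\langle S\rangle=r(1-\rho_0)-\langle W(S-1)^+\rangle-\langle S^2\rangle/C\le r(1-p)-c\varepsilon.$$

Hence $\langle S\rangle\le\sigma-c\varepsilon$, and equality in (D.4) completes Step 2.

By Step 1 and (D.4), every feasible autonomous policy has $J\le J_1-\sigma+o(\varepsilon)$. Comparing this with Step 2 proves (c). □
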